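# PROBABILISTIC LEARNING WITH ANOMALIES AND ERROR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pitt proved that a machine identifying a class of functions with probability greater than 1/2 can be replaced by a deterministic machine. Changizi introduced learning with error, in which predictions need only be close to the truth, and suggested combining it with probability and anomalies. The combination is analyzed here for behaviorally correct identification, and Pitt's theorem is found to fail. With exact predictions and $a$ anomalies, coins can be dispensed with if and only if the probability of success exceeds $(a+1)/(a+2)$. The threshold for a simulation with $b\ge a$ anomalies is also determined. With an error bound that is positive infinitely often, even probability one is not enough: a deterministic machine needs exactly $3a$ anomalies. For a general notion of acceptable prediction with Helly-type number $h\geq 2$, it needs exactly $(h+1)a$. When $h$ is infinite, as for smoothing with a growing radius, some class is learnable with probability one and no anomalies, but by no finite deterministic team with any bounded number of anomalies.

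*Keywords:* Gold model inductive inference, probabilistic learning, team learning, anomalies, error, smoothing, Helly number.

## 1. Introduction

A theory of the ultimate limits on learning machines should say whether those limits survive the tossing of coins. For learners that may make false or imprecise predictions, this raises three questions.

1. How reliable must a probabilistic learner be before a deterministic one can match it?
2. If it cannot be matched, how many more failed predictions must the deterministic learner be allowed?
3. How do the answers depend on what counts as close enough?

This paper answers the first two questions for exact predictions and every probability, and all three for learners that succeed with probability one.

### 1.1. Probability

The basic result on coins in Gold's model [8] is due to Pitt [12]. For explanatory ($EX$) and behaviorally correct ($BC$) identification, success with probability greater than $1/(n+1)$ can be simulated by a team of $n$ deterministic machines. In particular, probability greater than 1/2 gives no extra power. Pitt and Smith [13] extended this to $EX$ with anomalies. Other behavior is known when mind changes are bounded [7,15] and when languages are learned from positive data [10]; see the survey [1]. Here the data are complete and mind changes are unrestricted.

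### 1.2. Anomalies

An $EX$-learner can patch finitely many false predictions in the limit. False predictions therefore matter chiefly in the criterion $BC^a$ of Case and Smith [3], where almost every conjecture must be right on all but $a$ inputs. Daley [6] studied deterministic teams for this criterion. Whether Pitt's theorem holds for it when $a\geq1$ appears to have remained open. Section 4 shows that it fails for every $a\ge 1$ and every team size, and finds the exact threshold for simulation by a single machine.

### 1.3. Error

Changizi [4] accepts a prediction if it is within $\delta(x)$ of the true value or, under *smoothing*, if it is the true value at a nearby argument. He remarks that these notions can be used together with probability and anomalies, but does not study the combination. Recent work on tolerance described by equivalence relations [5] has a different aim, the comparison of success criteria for language learning.

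The three relaxations turn out to interact strongly. The table gives the least number of anomalies with which deterministic machines can simulate all machines that succeed with probability one and $a$ anomalies.

| Acceptable predictions | Anomalies needed |
|---|---|
| exact | $a$ |
| within $\delta(x)$, where $\delta(x)>0$ infinitely often | $3a$ |
| within Euclidean distance 1, in dimension $q$ | $(q+2)a$ |
| smoothing with constant radius $\epsilon\geq1$ | $(2\epsilon+2)a$ |
| the same, for two-valued functions | $3a$ |
| smoothing with $\epsilon(x)\to\infty$ and $x-\epsilon(x)\to\infty$ | no finite number, even for $a=0$ |

Every entry follows from one classification, Theorem 5. The simulations apply to arbitrary functions, computable or not. The separations use only recursive functions.

### 1.4. Sources of the Methods

The diagonal construction is a many-level version of the argument of Case and Smith for the $BC^a$ hierarchy. The reuse of old conjectures whose mistakes lie in the past goes back to Daley. Lemma 4 adapts the usual derivation of centerpoints from Helly's theorem [9]. Its use resembles the safe areas of asynchronous Byzantine agreement [11], where the factor $q+2$ also occurs. Helly numbers appear in other learning models as well [2,14].

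## 2. Preliminaries

### 2.1. Notation

The natural numbers are denoted by $\omega$, and $a,b\in\omega$ throughout. Fix an acceptable programming system $\langle\phi_i\rangle_{i\in\omega}$. The string $f(0),\ldots,f(s-1)$ is written $f[s]$, and $|\sigma|$ is the length of the string $\sigma$. "Almost all" means all but finitely many. The fair coin measure on infinite binary sequences is $\mu$. A set $S\subseteq\{0,1\}^s$ is identified with the set of sequences extending its members. Probabilities $p$ lie in $(0,1]$.

### 2.2. BC-identification

**Definition 1** Let $D\supseteq\{0,1\}$ be a recursive set of *observations*. A *tolerance* $A$ assigns to each $x\in\omega$ and $d\in D$ a nonempty set $A_x(d)\subseteq\omega$ of *acceptable* predictions. It is required that first-order statements about the relation $y\in A_x(d)$, with numerical parameters, be decidable uniformly in $x$.

Let $f:\omega\to D$. A partial function $g$ has a *mistake* at $x$ if $g(x)$ converges to a value outside $A_x(f(x))$. It has a *gap* at $x$ if $g(x)$ diverges. Its *anomalies* are its mistakes and its gaps. The *exact* tolerance has $D=\omega$ and $A_x(d)=\{d\}$, and is omitted from the notation.

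**Definition 2** (a) An *inductive inference machine* (IIM) is a total recursive map $M$ from strings to programs. It $BC^{a,A}$*-identifies* $f$ iff $\phi_{M(f[s])}$ has at most $a$ anomalies for almost all $s$.

(b) $BC^{a,A}$ consists of the classes $F$ all of whose members are identified by one IIM. $Team_nBC^{a,A}$ consists of the unions of $n$ such classes.

(c) A *probabilistic* IIM is a total recursive map $P$ which, on coins $r$, conjectures $P(r[s],f[s])$ at time $s$. $BC^{a,A}[p]$ consists of the classes $F$ for which some $P$ identifies each $f\in F$ with probability at least $p$.

A machine may repeat its last conjecture while it computes or waits. Thus totality, the order of the data, and the rate of one coin per step are no restrictions. A machine may also draw uniformly from a finite set, by rejection sampling.

When $P$ and $f$ are understood, $\pi^r_u$ denotes the program $P(r[u],f[u])$ and also the function it computes. For a program $\pi$, let $\#(\pi)\le\infty$ be its number of mistakes. Let $\#_s(\pi)$ count the mistakes at arguments below $s$ that appear within $s$ steps. Then $\#_s(\pi)$ is computable from $\pi$ and $f[s]$, and increases to $\#(\pi)$.

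### 2.3. Traps

The next definition gives the version of the Helly number that governs the results.

**Definition 3** Let $m\geq 1$. An *$m$-trap at $x$* is a tuple $(d;y_1,\ldots,y_m)$, with all $y_k\in A_x(d)$, such that for every $y\in\omega$ there are $d'\in D$ and $k\in\{1,\ldots,m\}$ with
$$y\notin A_x(d')\quad\text{and}\quad y_l\in A_x(d')\text{ for all }l\neq k.$$
Say that $d'$ *refutes $y$ at cost $k$*. Let $h(A)$ be the supremum of the $m$ for which there are $m$-traps at infinitely many $x$, or 0 if there is no such $m$.

Informally, every prediction can be falsified while harming at most one entry of the trap. Deleting entries leaves a trap. Traps and refutations can be found effectively when they exist.

## 3. A Diagonal Construction

All the separations use one construction. Its input $e$ codes a bound $b$ and a finite list of IIMs. It builds a function $f_e$ on which these machines fail. It also builds a partial recursive function $\psi_{i,\sigma}$ for each string $\sigma$ and each value $i$ of a random *seed*.

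The separating class is the set of all $f_e$. Each $f_e$ begins with $0^e1$. So a probabilistic learner can read $e$, draw $i$, and on input $\sigma$ conjecture a program for $\psi_{i,\sigma}$. When the seed is an infinite sequence, $\psi_{i,\sigma}$ will depend on just one term, whose index is computable from $e$ and $|\sigma|$.

The construction maintains a string $\tau$, initially $0^e1$. The later positions of $\tau$ are divided into consecutive intervals called *blocks*. A string $\sigma$ *lies in* a block if it is a prefix of $\tau$ whose last position belongs to the block. Each block has a *level* in $\omega\cup\{\infty\}$, and a *name*, which is a string lying in it. Blocks of level $\infty$ are *closed* and the others are *open*.

An open block has finitely many *test points* $x$. Each carries a trap $(d;y_1,\ldots)$ at $x$, with $\tau(x)=d$. If the block has name $\nu$, an *answer* of the machine $M$ is a convergent value $\phi_{M(\nu)}(x)$ at a test point. To *spring* an answered point is to replace $\tau(x)$ by an observation refuting the answer.

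Each application specifies the test points, a recursively enumerable condition under which a block *responds*, and the rules for springing and filling. It also specifies a number $m\geq1$ of open levels, which may depend on $e$ and on the number of closed blocks.

**Stage $s$.**

1. If no open block is seen to respond within $s$ steps, append 0 to $\tau$. Make this position a new block, with level 0 and name $\tau$.
2. Otherwise the leftmost such block $\beta$, of level $j$ say, *advances*. Some answered points of $\beta$ or of its ancestors may be sprung. Merge $\beta$ with all blocks to its right and all other blocks of level $j$. The merged block takes the name of $\beta$, and its *ancestors* are $\beta$ and the ancestors of $\beta$. Its level is $j+1$, or $\infty$ if $j+1=m$. The test points of its parts cease to be test points.
3. In either case the last block is said to be *formed* at stage $s$. If it is open, extend it and $\tau$ to include new test points. Put 0 at the other new positions.
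4. If $\sigma$ now lies in a block for the first time, give $\psi_{i,\sigma}$ acceptable values at all $x<|\sigma|$.
5. For $\sigma$ lying in any block of the same level as the block just formed, $\psi_{i,\sigma}$ may be *filled*. That is, it may be given acceptable values at positions of $\tau$ where it is still undefined.

During the construction, acceptability and mistakes are judged against the current $\tau$. In every application $\tau$ and the blocks are independent of the seed, and no position is sprung twice. Hence a string that ceases to be a prefix of $\tau$ never becomes one again.

Levels do not increase from left to right. While a block exists, $\tau$ is unchanged on it and to its left. Sprung points come after the name of the advancing block, so that name remains a prefix. A block that is never merged is *permanent*.

**Lemma 1** *(a) While $\sigma$ lies in a block of level $j$, the function $\psi_{i,\sigma}$ is undefined on all blocks of lower level.*

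*(b) Suppose $\beta$ advances and $\sigma$ remains a prefix of $\tau$. Then $\psi_{i,\sigma}$ can acquire a mistake only at a sprung point $x\geq|\sigma|$, and only if $\sigma$ lay in a block of the same level as $\beta$.*

*(c) There is a largest level $\ell$ formed infinitely often, and $\tau$ converges to a recursive function $f_e$. There are infinitely many permanent blocks of level $\ell$, and almost all prefixes of $f_e$ come to lie in them. No permanent open block responds.*

**Proof.** (a) The right end of the last block of level at least $j$ never moves left. It is the end of $\tau$ whenever $\sigma$ enters level $j$, and whenever $\psi_{i,\sigma}$ is filled at that level.

(b) Since $\sigma$ remains a prefix, nothing changes below $|\sigma|$. If a sprung point is at least $|\sigma|$, then $\sigma$ lay in $\beta$ or to its left. Its level was thus at least that of $\beta$, and (a) excludes a higher level.

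(c) If only finitely many closed blocks are formed, then $m$ is eventually constant. So $\ell$ exists. After some stage no level above $\ell$ is formed, and from then on every block of level at least $\ell$ is permanent. Given that stage, $f_e(x)$ is computed by waiting for a block of level $\ell$ to be formed beyond $x$. Only finitely many permanent blocks have any other level. If a permanent open block responded, then it or a block to its left would advance, and it would be merged. □

## 4. $BC^a[p]$

The first lemma turns a finite schedule into a separation. Intuitively, $G_j$ is the set of seeds that risk predictions at level $j$.

**Lemma 2** *Let $h(A)\geq1$ and $m\geq n\geq1$. Let $G_0,\ldots,G_m\subseteq\{1,\ldots,N\}$ each have at least $pN$ elements. Let $k_0,\ldots,k_{m-1}$ be positive integers, of which the first $n-1$ equal $b+1$ and the rest sum to $b+1$. Suppose that*
$$c_j(i):=\sum_{l<j,\ i\in G_l}k_l\ \le\ a\qquad\text{whenever } i\in G_j .$$
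*Then $BC^{a,A}[p]\not\subseteq Team_nBC^{b,A}$.*

**Proof.** Run the construction against $n$ machines, writing $m$ for the level $\infty$. A block of level $j<m$ has $b+k_j$ test points, carrying 1-traps. A machine is *beaten* in a block if $b+1$ of its answers were sprung when the ancestors of that block advanced. The block responds when one unbeaten machine has given $k_j$ answers, and these are sprung if the block advances. In a closed block every machine is beaten.

The seed is uniform in $\{1,\ldots,N\}$. At level $j$, filling defines $\psi_{i,\sigma}$ at all positions of $\tau$ if $i\in G_j$, and does nothing otherwise.

Consider the name of a permanent block of level $\ell$. On it the conjecture of a beaten machine has $b+1$ mistakes. An unbeaten machine gives fewer than $k_\ell$ answers, so its conjecture has at least $b+1$ gaps. Hence all $n$ machines fail on $f_e$.

It is claimed that $\psi_{i,\sigma}$ has at most $c_j(i)$ mistakes while $\sigma$ lies at level $j$. New prefixes have none, and $c_j(i)$ is nondecreasing in $j$. Suppose a block $\beta$ of level $j$ advances and $\psi_{i,\sigma}$ acquires mistakes. By Lemma 1(b), $\sigma$ has level $j$, and the mistakes are at no more than $k_j$ test points $x\geq|\sigma|$ of $\beta$. These positions were created when $\beta$ was formed, and $\sigma$ has had level $j$ ever since. So they were filled at level $j$, and $i\in G_j$. Now $\sigma$ passes to level $j+1$, where the bound is $c_j(i)+k_j$. This proves the claim.

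If $i\in G_\ell$ and $\sigma$ lies in a permanent block of level $\ell$, then $\psi_{i,\sigma}$ is filled infinitely often. It is therefore total, with at most $c_\ell(i)\le a$ mistakes. So every seed in $G_\ell$ succeeds. □

For the rest of this section let $a\le b$, and put
$$L=\min\{2a,\,b+1\},\qquad Q=b+1-a,\qquad \theta(a,b)=\max\left\{\frac12,\ \frac{L}{L+Q}\right\}.$$

The next lemma gives the matching simulation. The simulator follows a group of old conjectures. It may switch to a group that contradicts its earlier predictions only if the probabilistic learner is known to have made correspondingly many mistakes.

**Lemma 3** *Suppose every $A_x(d)$ is a singleton and $p>\theta(a,b)$. Then $BC^{a,A}[p]\subseteq BC^{b,A}$.*

**Proof.** The hypothesis allows a choice of rationals $1/2<p_1<p_2<p$ with
$$p_1(b+1)>pa+(1-p)L.\tag{1}$$
Let $P$ identify $f$ with probability at least $p$. Let $\bar f(x)$ be the element of $A_x(f(x))$.

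On input $f[s]$ the simulator outputs a program for the following function $g_s$. Below $s$ it equals $\bar f$. For $x\geq s$, once $g_s$ is defined below $x$, search for a *certificate*. This consists of a string $z$ of length $x+1$ extending $\bar f[s]$, a set $S\subseteq\{0,1\}^s$, and times $u_\rho\le s$ for all $\rho\in\{0,1\}^s$. Write $\pi_\rho$ for $\pi^\rho_{u_\rho}$, and let $c$ count the arguments below $x$ at which $g_s$ and $z$ differ. The requirements are:

(i) $\mu(S)\geq p_2$, and for each $\rho\in S$, $\#_s(\pi_\rho)\le a$ and $\pi_\rho$ converges and agrees with $z$ on $[s,x]$;

(ii) $u_\rho\le u_{\rho'}$ whenever $\rho\in S$ and $\rho'\notin S$;

(iii) $2^{-s}\sum_{\rho\in\{0,1\}^s}\min\{\#_s(\pi_\rho),c,2a\}\geq p_1c$.

These conditions are recursively enumerable. If a certificate is found, set $g_s(x)=z(x)$.

For the analysis, put
$$E_U(r)=\sup_{u\geq U}\#(\pi^r_u),\qquad E(r)=\lim_{U\to\infty}E_U(r),\qquad \Phi(c)=\int\min\{E,c,2a\}\,d\mu .$$
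Then $E\le a$ on a set of measure at least $p$. Also $\Phi(c)/c$ is nonincreasing for $c\geq1$.

*Claim 1. If $j\geq1$ and $\#(g_s)\geq j$ for infinitely many $s$, then $\Phi(j)>p_1j$.*

For each such $s$, take the certificate used at the $j$th mistake of $g_s$. Let $k\geq1$ be the number of mistakes of $z$. Then $j\le c+k$, and
$$\#(\pi_\rho)\geq\#_s(\pi_\rho)+k\qquad(\rho\in S).\tag{2}$$

A fixed program $\pi$ satisfies both $\#_s(\pi)\le a$ and $\#_s(\pi)<\#(\pi)$ for only finitely many $s$. For any $U$, only finitely many programs can be conjectured on $f$ before time $U$. So for large $s$, every $\rho\in S$ has $u_\rho\geq U$. By (ii) the same holds for every $\rho\notin S$.

For large $U$, $\mu(E_U>a)<1/2<\mu(S)$. Hence (2) gives $k\le a$ for large $s$. By (iii), $c\le4a$. Thus one pair $(c,k)$, with $k\le a$, occurs for infinitely many $s$.

For these $s$ and $\rho\in S$, $\#_s(\pi_\rho)+k\le2a$. So (2) gives
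$$\min\{\#(\pi_\rho),c+k,2a\}\geq\min\{\#_s(\pi_\rho),c,2a\}+k .$$
Together with (i) and (iii), this shows that for every $U$,
$$\int\min\{E_U,c+k,2a\}\,d\mu\geq p_1c+p_2k .$$
Letting $U\to\infty$ gives $\Phi(c+k)>p_1(c+k)$. Since $j\le c+k$, the claim follows.

Now $\Phi(b+1)\le pa+(1-p)L$. By (1) and Claim 1, $J=\limsup_s\#(g_s)$ is at most $b$. It remains to exclude gaps.

*Claim 2. For almost all $s$, $g_s$ is total.*

By Claim 1 there is $\eta>0$ such that $p-2\eta\geq p_2$ and $\Phi(c)-4a\eta\geq p_1c$ for $1\le c\le J$. Every successful $r$ has a time $u$ at which $\pi^r_u$ has at most $a$ anomalies and exactly $E(r)$ mistakes. Fix $t$ such that the set $G$ of those $r$ having such a time $u\le t$ has measure at least $p-\eta$.

Let $s$ be large. There is $S\subseteq\{0,1\}^s$ whose symmetric difference with $G$ has measure at most $\eta$. Strings with no extension in $G$ may be deleted from $S$. For $\rho\in S$, choose $u_\rho$ to maximize $\#(\pi^\rho_u)$ among the $u\le t$ for which $\pi^\rho_u$ has at most $a$ anomalies. For $\rho\notin S$, choose $u_\rho\in[t,s]$ to maximize $\#_s(\pi^\rho_u)$. Then (ii) holds.

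The programs used for $S$ come from a fixed finite set. As $s$ is large, their anomalies lie below $s$, and $\#_s=\#$ for them. So (i) holds with $z=\bar f[x+1]$, for every $x\geq s$.

For each $r$, the quantity $\max_{t\le u\le s}\#_s(\pi^r_u)$ increases with $s$ to $E_t(r)\geq E(r)$. For large $s$ it is therefore at least $\min\{E(r),2a\}$ outside a set of measure at most $\eta$. Discarding also $S-G$, it follows that
$$\#_s(\pi_{r[s]})\geq\min\{E(r),2a\}$$
outside a set of measure at most $2\eta$. So (iii) holds for $1\le c\le J$, and it is trivial for $c=0$.

With $z=\bar f[x+1]$ and $s$ large, $c\le\#(g_s)\le J$. Thus a certificate exists at every $x\ge s$. □

The following theorem determines when coins can be removed from a learner with exact predictions.

**Theorem 1** *For all $a\le b$, $BC^a[p]\subseteq BC^b$ iff $p>\theta(a,b)$.*

**Proof.** ($\Leftarrow$) This is Lemma 3.

($\Rightarrow$) Suppose $p\le\theta(a,b)$, and apply Lemma 2 with $n=1$. If $p\le1/2$, take $N=2$, $m=1$, $G_0=\{1\}$ and $G_1=\{2\}$.

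Otherwise $1/2<p\le L/(L+Q)$. Divide $N=L+Q$ seeds into sets $X,Y,Z$ of sizes $Q,Q,L-Q$. Put $K=L-a=\min\{a,Q\}\geq1$ and $m-1=b+1-K$. Let $k_j=1$ for $j<m-1$, and let
$$k_{m-1}=K,\qquad G_{m-1}=X\cup Z,\qquad G_m=Y\cup Z.$$
It suffices to choose $G_0,\ldots,G_{m-2}$ of size $L$, using each member of $X\cup Y$ at most $a$ times and each member of $Z$ at most $a-K$ times.

*Case 1.* $Q\le a$. Then $m-1=|Z|=a$. Let $G_j$ consist of $X\cup Y$ and $a-Q$ cyclically consecutive members of $Z$, starting from the $j$th.

*Case 2.* $Q>a$. Then $m-1=Q$ and $L=2a$. Let $G_j$ consist of $a$ cyclically consecutive members of each of $X$ and $Y$, starting from the $j$th. □

**Corollary 1** *(a) $BC^a[p]=BC^a$ iff $p>(a+1)/(a+2)$.*

*(b) For all $a,n\geq1$ there is $p>1/(n+1)$ with $BC^a[p]\not\subseteq Team_nBC^a$.*

**Proof.** (a) Put $b=a$. (b) Precede the schedule for $b=a$ by $n-1$ steps, each with $k_j=a+1$ and its own set of $a+1$ new seeds. Lemma 2 applies with $p=(a+1)/(n(a+1)+1)>1/(n+1)$. □

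## 5. $BC^{a,A}[p]$

Lemma 3 relies on the fact that two different predictions cannot both be right. With error this fails, and the answer changes.

### 5.1. Finite $h(A)$

**Lemma 4** *Let $h\geq1$, and suppose there is no $(h+1)$-trap at $x$. Let $\xi$ be a probability distribution on a finite set $Y\subseteq A_x(d)$. Then there is $y$ such that $\xi(Y-A_x(d'))\geq1/h$ whenever $y\notin A_x(d')$.*

**Proof.** For $Z\subseteq Y$ with $\xi(Z)<1/h$, let $H(Z)$ be the intersection of all sets $A_x(d')$ containing $Y-Z$. Then $Y-Z\subseteq H(Z)\subseteq A_x(d)$. A common point of all the $H(Z)$ has the required property.

If there is none, take a minimal family $H(Z_1),\ldots,H(Z_m)$ with empty intersection. The $Z_k$ cover $Y$, so $m>h$. Choose $y_k\in\bigcap_{l\neq k}H(Z_l)$. Every $y$ is outside some $H(Z_k)$, and hence outside some $A_x(d')\supseteq H(Z_k)$. This set contains $y_l$ for all $l\neq k$. So $(d;y_1,\ldots,y_m)$ is a trap, a contradiction. □

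**Theorem 2** *Let $1\le h=h(A)<\infty$ and $p>1/2$. If $(b+1)(2p-1)>(h+1)ap$, then $BC^{a,A}[p]\subseteq BC^{b,A}$.*

**Proof.** Choose a rational $p_1\in(1/2,p)$ with
$$\gamma=(b+1)(2p_1-1)-(h+1)ap_1>0.$$
Let $P$ identify $f$ with probability at least $p$. Put
$$C_U=\{r\mid(\forall u\geq U)\ \#(\pi^r_u)\le a\},\qquad C_{U,s}=\{\rho\in\{0,1\}^s\mid(\forall u\in[U,s])\ \#_s(\pi^\rho_u)\le a\}.$$
As $s$ grows, $C_{U,s}$ decreases to $C_U$. Every successful $r$ belongs to some $C_U$.

On input $f[s]$, the simulator finds the least $U$ with $\mu(C_{U,s})\geq p_1$. For large $s$ this is a fixed number, the least $U$ with $\mu(C_U)\geq p_1$. Write $C=C_{U,s}$, $w=\mu(C)$ and $\lambda=(w+p_1-1)/(h+1)>0$.

The conjecture $g_s$ takes acceptable values below $s$. On $x\geq s$, it searches for $S\subseteq C$ with $\mu(S)\geq h\lambda$ such that the values $\pi^\rho_s(x)$, $\rho\in S$, all converge and lie in one set $A_x(d)$. It then outputs a point given by Lemma 4 for the distribution of these values. For large $s$ the lemma applies at every $x\geq s$, and the point can be found by Definition 1.

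Let $G$ be the set of $\rho$ for which $\pi^\rho_s$ has at most $a$ anomalies. For large $s$, $\mu(G)\geq p_1$, and so $\mu(C\cap G)\geq(h+1)\lambda$. Suppose $g_s$ has at least $b+1$ anomalies. Charge $b+1$ of them as follows.

- A mistake at $x$ is charged to every $\rho\in C$ for which $\pi^\rho_s$ has a mistake at $x$. By Lemma 4 these have measure at least $\lambda$.
- A gap at $x$ is charged to every $\rho\in C\cap G$ for which $\pi^\rho_s$ has an anomaly at $x$. These have measure at least $\lambda$, since otherwise the rest of $C\cap G$ would serve as $S$.

A string with an extension in $C_U$ is charged at most $a$ times. Therefore
$$(b+1)\lambda-aw\le(b+1)\,\mu(C-C_U).$$
The right side tends to 0. The left side is at least $\gamma/(h+1)$, because $w\geq p_1$ and $b+1>(h+1)a$. So this happens for only finitely many $s$. □

For $p=1$ the theorem says that $(h+1)a$ anomalies suffice. The matching lower bound needs a combinatorial fact. For $v\in\mathbb Z_\kappa^N$ and $k\in\mathbb Z_\kappa$, let $v+k$ result from adding $k$ to each coordinate of $v$. Call $\{v+k\mid k\in\mathbb Z_\kappa\}$ a *line*.

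**Lemma 5** *Suppose $W\subseteq\mathbb Z_\kappa^N$ meets every line. Then there are $w_0,\ldots,w_{\kappa-1}\in W$ such that $w_0(i),\ldots,w_{\kappa-1}(i)$ are distinct for all but at most $\kappa\sqrt{\kappa N}$ coordinates $i$.*

**Proof.** Let $v$ be uniformly random, and let $X(v)$ be its Hamming distance from $W$. Revealing a coordinate changes the conditional expectation of $X$ by at most 1. These $N$ changes are uncorrelated, so $X$ has variance at most $N$. Since $X=0$ with probability at least $1/\kappa$, it follows that $(\mathbf EX)^2/\kappa\le N$.

Hence some $v$ has $\sum_kX(v+k)\le\kappa\sqrt{\kappa N}$. Let $w_k$ be a point of $W$ nearest to $v+k$. Outside at most $\kappa\sqrt{\kappa N}$ coordinates, $w_k(i)=v(i)+k$ for all $k$. □

The next theorem is the main separation. The idea is to collect a large stock of the deterministic learner's predictions without falsifying any. From the stock, $(h+1)a$ are then selected whose falsification costs nearly every seed at most $a$ mistakes.

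**Theorem 3** *Let $2\le h\le h(A)$, with $h$ finite, and let $a\geq1$. Then $BC^{a,A}[1]\not\subseteq BC^{(h+1)a-1,A}$.*

**Proof.** Put $\kappa=h+1$. Index the entries of an $h$-trap by the nonzero elements of $\mathbb Z_\kappa$. Run the construction against one machine $M$.

*Blocks.* *Epoch $t$* is the period in which there are exactly $t$ closed blocks. In it let $N=\kappa^34^{t+1}$. Let $\Lambda_0,\ldots,\Lambda_{m-1}$ list each line of $\mathbb Z_\kappa^N$ exactly $\kappa a$ times; this defines $m$.

A block of level $j$ has $\kappa a$ test points carrying $h$-traps. They are *labeled* by the elements of $\Lambda_j$, each label being used $a$ times. The block responds when $M$ gives one answer.

Suppose $\beta$ advances on an answer at a point $x$ with label $v$. Choose $d'$ refuting the answer, at cost $k$ say. The point $x$ is *stored*, with *refuter* $d'$ and *tag* $v+k$. The stored points of the merged block are $x$ and those of $\beta$, and no others. Nothing is sprung unless the merged block is closed.

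If it is closed, each line contains the tags of $\kappa a$ stored points. So the set $W$ of vectors that tag at least $a$ stored points meets every line. Find $w_0,\ldots,w_{\kappa-1}$ as in Lemma 5, and call a coordinate *lucky* if their entries there are distinct. The fraction of unlucky coordinates is at most $2^{-t-1}$. In particular the $w_k$ are distinct. For each $k$, spring $a$ stored points with tag $w_k$, using their refuters. Then discard the store.

*Conjectures.* The seed is a sequence $(i_t)$, where $i_t$ is a uniformly random coordinate for epoch $t$. For a fixed seed, each $\sigma$ lying in an open block has a *phase* $\alpha\in\mathbb Z_\kappa$, initially 0. When $\beta$ advances and stores a point with tag $w$, every $\sigma$ in a merged block to the left of $\beta$ takes phase $w(i_t)$. Phases change in no other way.

Filling treats each undefined position $x$ of $\psi_{i,\sigma}$ as follows.

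1. Suppose $x$ is a test point, with label $v$, of the block in which $\sigma$ lies. If $\alpha=v(i_t)$, leave it undefined. Otherwise use the trap entry $y_{\alpha-v(i_t)}$.
2. If $x$ is a stored point, use a trap entry that is also acceptable for the refuter. One exists because $h\geq2$.
3. In all other cases use any acceptable value.

The following invariant holds for open blocks, and for a closing block just before its points are sprung.

(†) *Let $\sigma$ lie in the block. Let $x\geq|\sigma|$ be a stored point of the block, with tag $w$ and refuter $d'$. If $\psi_{i,\sigma}(x)$ is defined and is outside $A_x(d')$, then $\sigma$ has phase $w(i_t)$.*

Filling preserves (†), by rule 2. Now let $\beta$ advance, and let $\sigma$ lie in the merged block.

*Case 1.* $\sigma$ ends to the right of $\beta$. Then no stored point is at least $|\sigma|$.

*Case 2.* $\sigma$ lay in $\beta$. Its phase $\alpha$ is unchanged, so only the newly stored point needs checking. Let that point have label $v$ and cost $k$. Any value there is $y_{\alpha-v(i_t)}$, by rule 1. It can be unacceptable for the refuter only if $\alpha-v(i_t)=k$, which is (†).

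*Case 3.* $\sigma$ lay to the left of $\beta$, at the same level. The block $\beta$ was formed from blocks of lower level and new positions. By Lemma 1(a), $\psi_{i,\sigma}$ was undefined on these until then. So its values at the older stored points of $\beta$ came from rule 2. At the newly stored point, (†) holds by the change of phase.

*Outcome.* Suppose $\ell<\infty$. On the name of each permanent block of level $\ell$, the conjecture of $M$ has at least $\kappa a$ gaps. If $\sigma$ lies in such a block, then $\psi_{i,\sigma}$ has no mistakes, since nothing is sprung in the last epoch. Its only gaps come from rule 1. Exactly one label $v$ on a line has $v(i_t)=\alpha$, so there are at most $a$ gaps. Thus $M$ fails and every seed succeeds.

Suppose $\ell=\infty$. On the name of each closed block, the conjecture of $M$ has at least $\kappa a$ mistakes, so $M$ fails. Let $\sigma$ lie in the block closed at the end of epoch $t$. Then $\psi_{i,\sigma}$ is total, and by Lemma 1(b) it acquires no mistakes after that closing.

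If $\sigma$ first became a prefix at the closing, there are no mistakes at all. Otherwise (†) confines them to the sprung points whose tag $w_k$ has $w_k(i_t)$ equal to the phase of $\sigma$. If $i_t$ is lucky, there are only $a$ such points. By the Borel–Cantelli lemma, with probability one almost all $i_t$ are lucky. □

### 5.2. Infinite $h(A)$

The following theorem shows that when traps are unbounded, neither teams nor anomalies make up for coins.

**Theorem 4** *If $h(A)=\infty$, then there is a class in $BC^{0,A}[1]$ that belongs to $Team_nBC^{b,A}$ for no $n$ and $b$.*

**Proof.** Let $e$ range over the codes of all bounds $b$ and all finite lists of IIMs. For a list of length $n$, build the blocks as in Lemma 2, with $m=n$ and every $k_j=b+1$. This time the test points created at stage $s$ carry $2^s$-traps. As before, all $n$ machines fail on $f_e$.

The seed is a sequence $(i_s)$, with $i_s$ uniform in $\{1,\ldots,2^s\}$. Say that $\sigma$ has *date* $s$ if its last position was created at stage $s$. For such $\sigma$, filling uses the entry $y_{i_s}$ at each test point $x\geq|\sigma|$, and any acceptable value elsewhere. Thus $\psi_{i,\sigma}$ is total for almost all prefixes $\sigma$ of $f_e$.

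The positions created at stage $s$ always belong to a single block, whose level rises at most $n$ times. By Lemma 1(b), functions of date $s$ acquire mistakes only at those times. Each time $b+1$ points are sprung, and a mistake results only if $i_s$ is the cost of one of these refutations. The costs do not depend on the seed.

So the probability that some prefix of $f_e$ of date $s$ has a conjecture with a mistake is at most $n(b+1)2^{-s}$. Each date belongs to finitely many prefixes of $f_e$. The Borel–Cantelli lemma finishes the proof. □

### 5.3. The Classification

Let $B_A(a)$ be the least $b$ with $BC^{a,A}[1]\subseteq BC^{b,A}$, or $\infty$ if there is none.

**Theorem 5** *Let $A$ be a tolerance, and let $h=h(A)$.*

1. *If $h=0$, then $B_A(a)=0$.*
2. *If $h=1$ and the sets $A_x(d)$ are finite, then $B_A(a)=a$.*
3. *If $2\le h<\infty$, then $B_A(a)=(h+1)a$. Moreover, for every $p>1-1/((h+1)a+2)$,*
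$$BC^{a,A}[p]\subseteq BC^{b,A}\quad\text{iff}\quad b\geq(h+1)a .$$
4. *If $h=\infty$, then $B_A(a)=\infty$ for all $a$.*

**Proof.** Part 3 follows from Theorems 2 and 3, and part 4 from Theorem 4. In the other parts finitely many $x$ may be ignored, since conjectures can be patched there from the data.

(1) Where there is no 1-trap, some prediction is acceptable for every observation. It can be found effectively.

(2) Suppose there is no 2-trap at $x$. For any $y_1,y_2\in A_x(d)$, there is then a point belonging to every $A_x(d')$ that contains $y_1$ or $y_2$. This point is itself in $A_x(d)$. By iteration over the finite set $A_x(d)$, some point belongs to every $A_x(d')$ that meets $A_x(d)$.

Hence intersecting is an equivalence relation on these sets, and each equivalence class has a common point. Let $c_x(d)$ be the least common point of the class of $A_x(d)$. It is acceptable for $d$, and is computable from $x$ and any prediction acceptable for $d$. So $A$ gives the same learning criteria as the tolerance with sets $\{c_x(d)\}$, and Lemma 3 yields $B_A(a)\le a$. Lemma 2, with $N=m=n=1$, excludes $b<a$. □

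## 6. Error and Smoothing

It remains to evaluate the classification for particular criteria. For smoothing with a recursive radius $\epsilon$ and no threshold [4], a prediction is acceptable at $x$ iff it is a value of $f$ on the *window* $\{x'\in\omega\mid|x-x'|\le\epsilon(x)\}$. Anomalies, identification and $B(a)$ are then defined as before.

**Theorem 6**

1. *For a recursive error bound $\delta$ that is positive infinitely often, $B(a)=3a$. This holds over the naturals and over the rationals.*
2. *For error at most 1 in Euclidean space of dimension $q\ge1$, with real algebraic coordinates, $B(a)=(q+2)a$.*
3. *For smoothing with constant radius $\epsilon\geq1$, $B(a)=(2\epsilon+2)a$. For classes of $\{0,1\}$-valued functions, $B(a)=3a$.*
4. *For smoothing with $\epsilon(x)\to\infty$ and $x-\epsilon(x)\to\infty$, the conclusion of Theorem 4 holds.*

**Proof.** The decidability required in Definition 1 follows from that of Presburger arithmetic, the ordered group of rationals, real closed fields, and the theory of equality.

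(1) If $c=\delta(x)>0$, then $(c;c,2c)$ is a trap. Indeed, $A_x(0)$ and $A_x(3c)$ are disjoint and contain $c$ and $2c$ respectively. There is no 3-trap, since an interval that omits the median of three entries omits another of them. So $h=2$.

(2) Let $u_0,\ldots,u_q$ be unit vectors with sum 0 and pairwise inner products $-1/q$. Put $y_k=u_k/q$. For a rational $t$ slightly greater than 1, the unit ball about $-tu_k$ contains every $y_l$ with $l\neq k$, since the squared distance at $t=1$ is $1-1/q^2$. These balls have no common point, because
$$\sum_k|y+tu_k|^2=(q+1)(|y|^2+t^2)>q+1.$$
So $(0;y_0,\ldots,y_q)$ is a trap.

Conversely, being a trap is a first-order property, so a trap over the real algebraic numbers is one over the reals. The balls omitting at most one entry have empty intersection. By Helly's theorem for compact convex sets, some $q+1$ or fewer of them have empty intersection. Each entry is omitted by one of these, so there are at most $q+1$ entries. Thus $h=q+1$.

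(3) Let the observations of $A$ be coded $(2\epsilon+1)$-tuples, and let $A_x(d)$ be the set of components of $d$. Replacing $f$ by its sequence of windows, padded with $f(0)$ near the origin, turns smoothing into $A$.

In the other direction, replace a sequence of tuples $d_0,d_1,\ldots$ by the concatenation $0\,d_0\,0\,d_1\,0\cdots$. A window of the concatenation is either exactly one of the tuples, or contains a separator and so accepts the prediction 0. Under both replacements, data and programs translate effectively in each direction without increasing the number of anomalies. Hence $B(a)=B_A(a)$.

The entries of a trap are always distinct, as is seen by refuting one of them. So $h(A)\le2\epsilon+1$. Conversely, the components of a tuple of distinct numbers form a trap, since any one of them is refuted by overwriting it with another. So $h(A)=2\epsilon+1$. For binary tuples a trap has at most two entries, and the two constant tuples show that $h(A)=2$.

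(4) Every window contains a window minimal under inclusion, which can be found effectively. Choose a recursive sequence $I_0<I_1<\cdots$ of minimal windows, none containing 0 and no two adjacent. Their lengths tend to infinity. Let $A$ be as in (3), but with tuples of length $|I_j|$ at argument $j$. Then $h(A)=\infty$.

Write the $j$th tuple on $I_j$, and 0 elsewhere. A window contained in the union of the $I_j$ equals one of them and has the same center. Every other window accepts 0. So the class of Theorem 4 transfers as in (3). □

## 7. Conclusion

Error alone leaves Pitt's threshold of 1/2 in place exactly when $1\le h(A)<\infty$, by Lemma 2 and Theorems 2 and 5. Anomalies alone raise the threshold to $(a+1)/(a+2)$. Together they remove it: a learner that succeeds almost surely can do what no deterministic learner can, and the difference is measured exactly by the geometry of the acceptable predictions. The size of a positive numerical error bound is irrelevant, and so is the density of the values. The dimension of the measurements and the radius of smoothing do matter.

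Two quantitative questions are not settled here. One is the exact threshold for simulating $BC^a[p]$ by a team of $n\geq2$ machines, for which Corollary 1 gives only a lower bound. The other is the exact number of anomalies needed when $h(A)\geq2$ and $p$ lies between 1/2 and the range covered by Theorem 5.
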